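# Minimax Fairness over Hierarchical Networks at an Additive Communication Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a client-edge-cloud network, an edge server saves bandwidth by adding up the gradients of its clients. Minimax fairness appears to obstruct this. For smooth convex losses with $\kappa=LR^2/\epsilon$, the known methods that reach accuracy $\epsilon$ in the optimal $O(\sqrt\kappa)$ rounds need every client's gradient separately in every round. An edge server with $N_0$ heterogeneous clients must then forward $N_0\sqrt\kappa$ vectors. We show that this product can be replaced by a sum. Our algorithm, HierSnap, sends $\tilde O(N_0+\sqrt\kappa)$ vectors per edge-cloud link, for any convex set of fairness weights. It forwards each client's own gradient only $O(\log\kappa)$ times. We also prove a matching lower bound for arbitrary randomized protocols. For the worst-client objective with $N$ clients in dimension $d$, at sufficiently high polynomial accuracy, the optimal load of the busiest link is $\tilde\Theta(\min\{d^2,\ d\sqrt\kappa+N_0\min\{d,N\}\})$ bits.

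**KEYWORDS:** Minimax optimization, hierarchical networks, in-network aggregation, communication complexity

## 1 INTRODUCTION

Federated learning (FL) [1] usually minimizes a fixed average of client losses $f_1,\dots,f_N$. This objective suits a client-edge-cloud network [2]. Gradients can be added on their way up, so an edge server sends one vector per round however many clients it serves.

A good average can hide a poor result for some clients. Minimax fair learning [3] therefore solves

$$\min_{w\in\mathcal W}\Phi(w),\qquad \Phi(w)=\max_{p\in\mathcal P}\sum_{n=1}^N p_nf_n(w), \tag{1}$$

where $\mathcal P$ is a convex set of probability vectors. Xu et al. [4] brought (1) to hierarchical networks and studied how communication trades off against convergence. They give all clients of an edge area the same loss, and split a heterogeneous area into several virtual areas.

This splitting preserves the number of rounds, but it need not preserve traffic, because the virtual areas share one physical link. Existing methods leave two choices. The edge can aggregate, and the number of rounds then grows polynomially with the Lipschitz constant of the losses divided by $\epsilon$ [4, 5]. Or the edge can forward all gradients, which gives the optimal number of rounds [6, 7] but makes no use of the hierarchy.

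We ask how much edge-cloud communication minimax fairness really requires. There are three obstacles. 1) Accelerated methods optimize the weights against all the individual gradients, which a sum does not reveal. 2) Stored gradients go stale: they can drift by order $LR$, while a direct accelerated analysis tolerates only order $\sqrt{L\epsilon}$. 3) An edge server can compress its information in any way it likes, so oracle lower bounds do not establish optimality. Our contributions are as follows.

- We propose HierSnap, which uses $O(\log\kappa)$ snapshots of the individual gradients and $\tilde O(\sqrt\kappa)$ rounds of aggregation (Theorem 1). Neither count depends on a Lipschitz constant. The sets $\mathcal W$ and $\mathcal P$ are arbitrary closed convex sets.
- We introduce a *drift constraint* on the weights. Individual gradients may move far from the snapshot, but their mean squared drift under the unknown optimal weights stays small. The cloud can therefore discard every weight vector with large drift, and the snapshot is accurate enough for those that remain.
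- We determine the optimal number of bits per link up to logarithmic factors (Theorem 2). The lower bound allows unlimited local computation, interaction and shared randomness.

In particular, when $N_0\le\min\{d,\sqrt\kappa\}$, fairness to every client needs the same traffic as accelerated gradient descent on the ordinary average, up to logarithms.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 present and analyze the algorithm. Section 6 establishes optimality, and Section 7 concludes.

**Table 1: Model-size messages per edge-cloud link for the worst-client objective, with $N_0\le d\le N$, $\kappa=LR^2/\epsilon$ and $\gamma=GR/\epsilon\ge\kappa$. Logarithms are omitted.**

| Method | Messages |
|---|---|
| HierMinimax [4] (stochastic gradients; dependence on $\epsilon$ only) | $\epsilon^{-2}$ |
| Smoothing with aggregation [5] | $\sqrt\kappa+\gamma$ |
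| Accelerated methods with forwarding [6, 7] | $N_0\sqrt\kappa$ |
| Cutting planes [8] | $d$ |
| **HierSnap** | $N_0+\sqrt\kappa$ |
| **Lower bound** (for $\gamma\ge d^{3/2}$) | $\min\{d,\ N_0+\sqrt\kappa\}$ |

## 2 RELATED WORK

### 2.1 Hierarchical and Fair FL

Hierarchical averaging was analyzed in [2]. Minimax fair FL was formulated in [3], combined with local steps in [9], and extended to three layers in [4]. Later work added drift correction [10] and compression [11]. The closest upper bound is due to Lan and Zhang [7]. Like Nesterov's method for max-type functions [6, §2.3], their method needs $O(\sqrt\kappa)$ rounds on a star network, and it collects a separate vector from every worker in each round.

### 2.2 Minimax Optimization

Carmon et al. [12] reuse linearizations inside small balls. They need $\tilde O(\kappa^{1/3})$ full passes and $\tilde O(\gamma^2)$ further queries.

Several of our ingredients are known. The inner loop is an accelerated mirror-prox method [13, 14]. Treating a known matrix implicitly and only the remainder explicitly is used for matrix games in [15]. Reusing an expensive derivative is the idea behind lazy Hessian methods [16]. Inequality (7) is the variance bound of SVRG [17], with the optimal weights in place of uniform ones. Our sketched variant uses the iterative Hessian sketch [18]. The new step is to turn the variance bound into a constraint on the dual variable.

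### 2.3 Communication Lower Bounds

Tsitsiklis and Luo [8] initiated the study of bit complexity in convex optimization. The multi-round lower bounds in [7, 19] restrict the form of the algorithm. Unrestricted lower bounds in [20, 21] are linear in $d$ per machine. Quadratic bounds are known for exact linear systems [22] and for one-way protocols [23]. We need a bound for interactive protocols at polynomial accuracy. We know of no published one, so we prove it here. The proof uses a level-$j$ inequality in the spirit of [24], derived from the coherent-state moment argument of [25].

## 3 MINIMAX OPTIMIZATION WITH HETEROGENEOUS EDGE AREAS

There are $N_{\mathcal E}$ edge areas with $N_0$ clients each, and $N=N_{\mathcal E}N_0$. Every client may have a different loss. The setting of [4], with one loss per area, corresponds to $N_0=1$.

The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex and contains $0$. The set $\mathcal P$ is a nonempty closed convex subset of the probability simplex. It may couple different areas, so (1) includes fairness among groups that are spread over the network. We write $f=(f_1,\dots,f_N)$, and $J(w)$ for the $N\times d$ matrix with rows $\nabla f_n(w)$. An *$\epsilon$-solution* is a point $w\in\mathcal W$ with $\Phi(w)\le\Phi^*+\epsilon$.

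Our algorithm uses two kinds of exchange.

- In an **aggregated round**, each edge-cloud link carries $O(d+N_0)$ numbers. This suffices for the cloud to obtain one weighted sum of gradients and a few scalars per client.
- In a **snapshot**, the cloud obtains $f(w)$ and $J(w)$ at one point. Each link carries $O(N_0d)$ numbers.

For lower bounds we allow any *protocol*. The cloud exchanges bits with the edge servers adaptively and then outputs a point. Each bit sent by an edge server is a measurable function of all the losses in its area, the messages it has received, and a shared random string. The *cost* is the worst-case number of bits on the busiest edge-cloud link.

## 4 HIERARCHICAL SNAPSHOT ALGORITHM

We describe HierSnap for $L$-smooth, $\lambda$-strongly convex losses whose minimax solution has norm at most $R$. The convex case follows by regularization. Put

$$\chi=L/\lambda,\qquad K=\big\lceil32\sqrt{\chi\ln(eN)}\big\rceil,\qquad \rho=K\lambda/4,\qquad A_t=K+t.$$

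The algorithm runs in epochs, each of which halves an error bound $\Delta$. It begins and ends with the following prox-linear step, which costs one snapshot:

$$\mathrm{Polish}(x)=\arg\min_{w\in\mathcal W}\ \max_{p\in\mathcal P}\ \langle p,f(x)+J(x)(w-x)\rangle+\tfrac L2\|w-x\|^2. \tag{2}$$

**Algorithm 1: HierSnap**

1. Set $x=\mathrm{Polish}(0)$ and $\Delta=LR^2$.
2. While $\chi\Delta>\epsilon/2$:
   - *Phase 1.* Take the snapshot $S=J(x)$ and initialize the epoch.
   - *Phase 2.* For $t=1,\dots,3K$, restrict the weights by (3), predict by (4), and correct by (6).
   - Set $x=x_{3K}$ and halve $\Delta$.
3. Return $\mathrm{Polish}(x)$.

### 4.1 Phase 1: Snapshot

Each client stores $\nabla f_n(x)$ and sends it to the cloud through its edge server. The cloud sets $x_0=v_0=x$, takes $q_0$ to be uniform, and puts $\beta=K\Delta/(4\ln(eN))$.

### 4.2 Phase 2: Aggregated Updates

Iteration $t$ takes three aggregated rounds. Write $v=v_{t-1}$ and

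$$y=\frac{A_{t-1}x_{t-1}+v}{A_t},\qquad \ell(w)=f(y)+J(y)(w-y),\qquad D=J(y)-S.$$

**Part (a): Restriction.** The cloud broadcasts $y$ and $v$. Client $n$ reports two scalars, $\ell_n(v)$ and its drift $\delta_n=\|D_n\|^2$, where $D_n$ is row $n$ of $D$. The cloud forms

$$\mathcal P_t=\{p\in\mathcal P:\ \langle p,\delta\rangle\le14L\Delta\},\qquad q=\arg\min_{p\in\mathcal P_t}\mathrm{KL}(p\|q_{t-1}). \tag{3}$$

**Part (b): Prediction.** The cloud obtains the aggregate $D^\top q$. It then computes the saddle point $(u,p)\in\mathcal W\times\mathcal P_t$ of

$$\langle p,\ell(v)+S(u-v)\rangle+\langle D^\top q,u-v\rangle+\tfrac\rho2\|u-v\|^2-\beta\,\mathrm{KL}(p\|q). \tag{4}$$

Let $\mathrm{prox}(c)=\arg\max_{p\in\mathcal P_t}\{\langle p,c\rangle-\beta\,\mathrm{KL}(p\|q)\}$. The saddle point conditions are

$$\begin{aligned}u&=\Pi_{\mathcal W}(v-g'/\rho),& g'&=S^\top p+D^\top q,\\ p&=\mathrm{prox}(c'),& c'&=\ell(v)+S(u-v).\end{aligned} \tag{5}$$

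**Part (c): Correction.** The cloud obtains the aggregate $g=J(y)^\top p$ and the scalars $c=\ell(u)$. It sets

$$v_t=\Pi_{\mathcal W}(v-g/\rho),\qquad q_t=\mathrm{prox}(c),\qquad x_t=\frac{A_{t-1}x_{t-1}+u}{A_t}. \tag{6}$$

## 5 CONVERGENCE ANALYSIS

Proofs are in the appendices, and the standard facts they use are collected in Appendix A.

**Assumption 1 (Convexity and Smoothness).** *Each $f_n$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient.*

**Assumption 2 (Bounded Solution).** *Problem (1) has a minimizer of norm at most $R$.*

**Assumption 3 (Bounded Range).** *For some $G\ge LR$, all clients satisfy $\|\nabla f_n(0)\|\le G$ and $|f_n(0)|\le GR$.*

Assumption 3 is used only when we count bits. Throughout, $\kappa=LR^2/\epsilon\ge64$ and $\gamma=GR/\epsilon$.

Suppose first that the losses are $\lambda$-strongly convex. Fix a saddle point $(w^*,p^*)$ of (1), and define

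$$H(w)=\langle p^*,f(w)\rangle-\Phi^*,\qquad \Psi_t=A_tH(x_t)+\tfrac\rho2\|v_t-w^*\|^2+\beta\,\mathrm{KL}(p^*\|q_t).$$

On $\mathcal W$ we have $0\le H\le\Phi-\Phi^*$. Tracking $H$ means that the weight updates must compete only with $p^*$, which is what makes the restriction (3) legitimate.

**Lemma 1 (The Optimal Weights Survive).** *If $H(x_0)\le\Delta$ and $\Psi_{t-1}\le2K\Delta$, then $\langle p^*,\delta\rangle\le13L\Delta$. In particular, $p^*\in\mathcal P_t$.*

**Lemma 2 (One Iteration).** *Suppose that $\Psi_{t-1}<\infty$, that $p^*\in\mathcal P_t$, and that $\sum_np_n\|D_n\|^2\le16L\Delta$ for all $p\in\mathcal P_t$. Then $\Psi_t\le\Psi_{t-1}$.*

*Proof.* See Appendix B. □

These lemmas give our main result.

**Theorem 1.** *Under Assumptions 1 and 2, run HierSnap on the losses $f_n+\frac{\epsilon}{2R^2}\|\cdot\|^2$ with target accuracy $\epsilon/2$. It deterministically returns an $\epsilon$-solution of (1) after*

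$$O(\log\kappa)\ \text{snapshots}\qquad\text{and}\qquad O\big(\sqrt{\kappa\ln(eN)}\,\log\kappa\big)\ \text{aggregated rounds}.$$

*For $\lambda$-strongly convex losses, the algorithm without regularization needs $O(\log(\chi\kappa))$ snapshots and $O(\sqrt{\chi\ln(eN)}\log(\chi\kappa))$ aggregated rounds.*

*Proof.* See Appendix B. □

A snapshot fits into $O(N_0)$ aggregated rounds. The whole run therefore takes $\tilde O(N_0+\sqrt\kappa)$ rounds at the bandwidth of aggregation, and the number of edge areas enters only through $\ln N$.

The same algorithm runs on a tree of any depth. A link above $n$ clients then carries $\tilde O(n+\sqrt\kappa)$ vectors and $\tilde O(n\sqrt\kappa)$ scalars.

**Lemma 3 (Finite Precision).** *Under Assumptions 1–3, the first claim of Theorem 1 remains true when each transmitted number has $O(\log(dN\gamma))$ bits.*

*Proof.* See Appendix C. □

## 6 OPTIMAL COMMUNICATION COST

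Let $\mathcal W=\mathbb R^d$ and let $\mathcal P$ be the whole simplex, so that $\Phi=\max_nf_n$. Let $C^\star$ be the least cost of a protocol that, for all losses satisfying Assumptions 1–3, finds an $\epsilon$-solution with probability at least $2/3$. Put $\bar d=\min\{d,N\}$.

**Theorem 2.** *If $N_{\mathcal E}\ge2$ and $\gamma\ge\bar d^{\,3/2}$, then*

$$C^\star=\tilde\Theta\big(\min\{d^2,\ d\sqrt\kappa+N_0\bar d\,\}\big).$$

*The upper bound hides a fixed power of $\log(dN\gamma)$, and the lower bound hides one factor $\log(2d)$. The condition on $\gamma$ is needed only for the term $N_0\bar d$ in the lower bound.*

*Proof.* See Appendices C and D. □

For $N_0\le d\le N$, the bound $d\sqrt\kappa+N_0\bar d$ follows from Theorem 1 and Lemma 3. For $N<d$, we replace the snapshots by sketches.

Both lower bounds come from one two-party problem. Let $z=1-1/k$. For $i=1,2$, party $i$ holds a unitary matrix $U_i\in\mathbb C^{m\times m}$ and a vector $b_i\in\mathbb C^m$. Define

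$$M(w_1,w_2)=(w_1-zU_1w_2,\ w_2-zU_2w_1),\qquad |(w_1,w_2)|=\max\{\|w_1\|,\|w_2\|\}.$$

The Neumann series gives $|M^{-1}b|\le k|b|$.

**Lemma 4 (Halving a Residual).** *Let $k\ge100$ be an integer and let $m\ge100k\lceil\log_2k\rceil$. Consider a $B$-bit two-party protocol whose transcript and shared randomness determine a vector $w$. Suppose that $|Mw-b|\le1/2$ with probability at least $2/3$ on every input with $|b|\le1$. Then $B\ge mk/10^4$.*

The proof finds a polynomial in $U_1U_2$ that correlates with the exact solution but not with the output of any short protocol. The second property rests on the next lemma. Here $\Lambda^jU$ is the matrix of all $j\times j$ minors of $U$.

**Lemma 5 (Minors Remain Unbiased).** *Let $m\ge100$, $s=\lfloor m/50\rfloor$ and $1\le j\le m/100$. For a Haar random $m\times m$ unitary $U$ and any event $\mathcal A$,*

$$\big\|\mathbb E[\mathbf 1_{\mathcal A}\,\Lambda^jU]\big\|_F\le1.07^{-j}\Pr(\mathcal A)^{1-1/(2s)}.$$

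*Proof.* Both lemmas are proved in Appendix D. □

## 7 CONCLUSION

Edge aggregation is compatible with accelerated minimax fair optimization. Heterogeneity inside an edge area adds a term to the communication cost instead of multiplying it, and at high accuracy that term is unavoidable.

Our results concern convex losses, full participation and primal suboptimality. We do not optimize sample complexity or the computation at the cloud. When $\gamma<\bar d^{\,3/2}$, the upper bound still holds, but the term $N_0\bar d$ need not be optimal.

## A PREREQUISITES TO PROOFS

For an $N\times d$ matrix $X$, define the seminorm $\|X\|_p=(\sum_np_n\|X_n\|^2)^{1/2}$.

**Growth of $H$.** Since $w^*$ minimizes $\langle p^*,f\rangle$ over $\mathcal W$, every $w\in\mathcal W$ satisfies

$$H(w)\ge\sum_np_n^*\big[f_n(w)-f_n(w^*)-\langle\nabla f_n(w^*),w-w^*\rangle\big].$$

Bounding each bracket by smoothness and convexity [6, Theorem 2.1.5], or by strong convexity, gives

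$$\|J(w)-J(w^*)\|_{p^*}^2\le2LH(w),\qquad \|w-w^*\|^2\le2H(w)/\lambda. \tag{7}$$

**Polishing.** The objective in (2) lies between $\Phi(w)$ and $\Phi(w)+\frac L2\|w-x\|^2$. Hence

$$\Phi(\mathrm{Polish}(x))-\Phi^*\le\tfrac L2\|x-w^*\|^2\le\chi H(x). \tag{8}$$

**Three-point inequalities.** If $v^+=\Pi_{\mathcal W}(v-g/\rho)$ and $q^+=\mathrm{prox}(c)$, then for all $w\in\mathcal W$ and all $p\in\mathcal P_t$ with $\mathrm{KL}(p\|q)<\infty$,

$$\begin{aligned}\langle g,v^+-w\rangle&\le\tfrac\rho2\big(\|w-v\|^2-\|w-v^+\|^2-\|v^+-v\|^2\big),\\ \langle c,p-q^+\rangle&\le\beta\big(\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q^+)-\mathrm{KL}(q^+\|q)\big).\end{aligned} \tag{9}$$

The second is the Pythagorean inequality for KL projections onto convex sets [26], applied to an exponential tilt of $q$. The same inequality gives $\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|q_{t-1})$ for $p\in\mathcal P_t$.

**Hellinger bound.** For probability vectors, $\sum_n(\sqrt{p_n}-\sqrt{p'_n})^2\le\mathrm{KL}(p\|p')$.

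## B PROOF OF THEOREM 1

*Proof of Lemma 1.* All terms of $\Psi_{t-1}$ are nonnegative. Therefore $H(x_{t-1})\le2\Delta$ and $\|v-w^*\|\le4\sqrt{\Delta/\lambda}$. By (7), $\|x_{t-1}-w^*\|\le2\sqrt{\Delta/\lambda}$. It follows that

$$L\|y-x_{t-1}\|=\frac{L\|v-x_{t-1}\|}{A_t}\le\frac{6L\sqrt{\Delta/\lambda}}{K}\le\tfrac3{16}\sqrt{L\Delta}.$$

The triangle inequality and (7) now give

$$\begin{aligned}\|D\|_{p^*}&\le\|J(y)-J(x_{t-1})\|_{p^*}+\|J(x_{t-1})-J(w^*)\|_{p^*}+\|J(w^*)-J(x_0)\|_{p^*}\\&\le\big(\tfrac3{16}+2+\sqrt2\big)\sqrt{L\Delta}\le\sqrt{13L\Delta}.\qquad\square\end{aligned}$$

*Proof of Lemma 2.* Let $r^2=16L\Delta$. For $p',p''\in\mathcal P_t$, the Cauchy–Schwarz inequality and the Hellinger bound give

$$\begin{aligned}\|D^\top(p'-p'')\|&\le\sum_n\big|\sqrt{p'_n}-\sqrt{p''_n}\big|\big(\sqrt{p'_n}+\sqrt{p''_n}\big)\|D_n\|\\&\le2r\sqrt{\mathrm{KL}(p'\|p'')}.\end{aligned} \tag{10}$$

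Apply (9) to the four updates in (5) and (6). This bounds

$$\langle g',u-v_t\rangle,\qquad\langle g,v_t-w^*\rangle,\qquad\langle c',q_t-p\rangle,\qquad\langle c,p^*-q_t\rangle. \tag{11}$$

Write $V_t=\Psi_t-A_tH(x_t)$. Adding the four bounds and using $\mathrm{KL}(p^*\|q)\le\mathrm{KL}(p^*\|q_{t-1})$, we obtain

$$\begin{aligned}\langle g,u-w^*\rangle+\langle c,p^*-p\rangle\le{}&V_{t-1}-V_t+\langle g-g',u-v_t\rangle+\langle c-c',q_t-p\rangle\\&-\tfrac\rho2\|u-v_t\|^2-\tfrac\rho2\|u-v\|^2\\&-\beta\,\mathrm{KL}(p\|q)-\beta\,\mathrm{KL}(q_t\|p).\end{aligned} \tag{12}$$

The snapshot cancels from both differences: $g-g'=D^\top(p-q)$ and $c-c'=D(u-v)$. By (10) and Young's inequality,

$$\begin{aligned}\langle g-g',u-v_t\rangle&\le\beta\,\mathrm{KL}(p\|q)+\tfrac{r^2}\beta\|u-v_t\|^2,\\ \langle c-c',q_t-p\rangle&\le\beta\,\mathrm{KL}(q_t\|p)+\tfrac{r^2}\beta\|u-v\|^2.\end{aligned}$$

The choice of $K$ gives $r^2/\beta=64L\ln(eN)/K\le\rho/4$.

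The left side of (12) equals $\langle p^*,\ell(u)\rangle-\langle p,\ell(w^*)\rangle$. By convexity, $\langle p,\ell(w^*)\rangle\le\langle p,f(w^*)\rangle\le\Phi^*$. Hence

$$\langle p^*,\ell(u)\rangle-\Phi^*\le V_{t-1}-V_t-\tfrac\rho4\|u-v\|^2. \tag{13}$$

Next, $x_t-y=(u-v)/A_t$. Smoothness and convexity give, for every $n$,

$$\begin{aligned}A_tf_n(x_t)&\le A_t\ell_n(x_t)+\tfrac{L}{2A_t}\|u-v\|^2\\&\le A_{t-1}f_n(x_{t-1})+\ell_n(u)+\tfrac L{2K}\|u-v\|^2.\end{aligned}$$

Average this with weights $p^*$, subtract $A_t\Phi^*$, and apply (13). Since $L/(2K)\le\rho/4$, the result is $\Psi_t\le\Psi_{t-1}$. □

*Proof of Theorem 1.* Consider strongly convex losses. By (8), the first epoch starts with $H(x_0)\le LR^2/2\le\Delta$. If an epoch starts with $H(x_0)\le\Delta$, then (7) and $\mathrm{KL}(p^*\|q_0)\le\ln N$ give

$$\Psi_0\le K\Delta+\rho\Delta/\lambda+\beta\ln N\le\tfrac32K\Delta. \tag{14}$$

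By induction with Lemmas 1 and 2, every iteration is well defined and $\Psi_t\le2K\Delta$. Since $A_{3K}=4K$, we get $H(x_{3K})\le\Delta/2$, which is the hypothesis for the next epoch.

There are $O(\log(\chi\kappa))$ epochs, each with one snapshot and $9K$ aggregated rounds. By (8), the output has error at most $\epsilon/2$.

For convex losses, take $\lambda=\epsilon/R^2$. The regularized losses have condition number $\kappa+1$, and their minimax solution has norm at most $R$. The regularizer is nonnegative and raises the optimal value by at most $\epsilon/2$. This proves the first claim. □

## C PROOFS OF THE BIT UPPER BOUNDS

### C.1 Proof of Lemma 3

Rescale so that $R=1$ and the original accuracy is $1$. After regularization, $\lambda=1$, $L\le\gamma+1$ and $\rho\ge1$. Both $\Delta$ and $1/\Delta$ are then polynomially bounded, where "polynomial" refers to $dN\gamma$.

Call an iteration *$\zeta$-accurate* if it satisfies (3), (5) and (6) after perturbing $g,g'$ by at most $\zeta$ in Euclidean norm and $c,c',\delta$ by at most $\zeta$ in each coordinate.

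Suppose that $\Psi_{t-1}\le2K\Delta$. Then $x_{t-1}$, $v$ and $y$ have polynomial norm. By Assumption 3, so do the losses and gradients at these points, and hence so do $u$ and $v_t$. On this region, every reply is a function of the cloud's message with a polynomial Lipschitz constant. Rounding to $O(\log(dN\gamma))$ bits therefore makes the iteration $\zeta$-accurate for any prescribed inverse-polynomial $\zeta$.

If $\zeta\le L\Delta$, the gaps between the constants $13$, $14$ and $16$ preserve the hypotheses of Lemma 2. The perturbations change the four quantities in (11) by a total of at most

$$\zeta\big(\|u-v_t\|+\|v_t-w^*\|+4\big).$$

Choose $\zeta$ so that this is at most $\Delta/6$. Then $\Psi_t\le\Psi_{t-1}+\Delta/6$, and (14) still gives $\Psi_t\le2K\Delta$ for all $t\le3K$.

Finally, $\mathrm{Polish}(x)$ is the first component of a pair satisfying

$$u=\Pi_{\mathcal W}(x-g/L),\qquad p\in\arg\max_{p'\in\mathcal P}\langle p',c\rangle,$$

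where $g=J(x)^\top p$ and $c=f(x)+J(x)(u-x)$. By (9), errors of size $\zeta$ in $g$ and $c$ add at most $\zeta(2+\|u-w^*\|)$ to (8). Both uses of (8) have a factor of two to spare. □

### C.2 Upper Bound in Theorem 2

**The case $N_0\le d\le N$.** Theorem 1 and Lemma 3 give cost $\tilde O(d\sqrt\kappa+N_0d)$.

**The case $N<d$.** For each snapshot $S$, draw a fresh shared Gaussian matrix $\Gamma$ with $O(N+\log\kappa)$ rows. With suitable scaling, the subspace embedding theorem [27] gives

$$\|S^\top a\|^2\le\|\Gamma S^\top a\|^2\le2\|S^\top a\|^2\qquad\text{for all }a\in\mathbb R^N,$$

simultaneously for all snapshots, with probability at least $2/3$. Each client sends $\Gamma S_n$ instead of $S_n$. This costs $\tilde O(N_0N)$ bits per link.

The cloud uses $S$ only in (2) and (4). After completing the square and at most one further aggregated round, each becomes the saddle problem

$$\langle p,S(u-a)\rangle+\tfrac\sigma2\|u-a\|^2-h(p).$$

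Here $\sigma\in\{L,\rho\}$, and the cloud knows $a\in\mathbb R^d$ and the closed convex function $h$, whose domain lies in the simplex. The solution has $u=a-S^\top p/\sigma$, where $p$ minimizes

$$Q(p)=\tfrac1{2\sigma}\|S^\top p\|^2+h(p).$$

Starting from a minimizer $p^0$ of $h$, the cloud iterates

$$p^{i+1}\in\arg\min_p\ \tfrac1\sigma\langle SS^\top p^i,p\rangle+\tfrac1{2\sigma}\|\Gamma S^\top(p-p^i)\|^2+h(p). \tag{15}$$

Computing $SS^\top p^i$ takes two aggregated rounds.

Up to an additive constant, the objective in (15) lies between $Q(p)$ and $Q(p)+\frac1{2\sigma}\|S^\top(p-p^i)\|^2$. Evaluate it at the midpoint of $p^i$ and a minimizer $p^\circ$ of $Q$. The extra quadratic term cancels against the curvature of $Q$, so

$$Q(p^{i+1})-Q(p^\circ)\le\tfrac12\big(Q(p^i)-Q(p^\circ)\big).$$

If rounding perturbs the objective uniformly by $\xi$, the right side increases by $2\xi$. The initial gap is polynomial, and the gap at $p^i$ is at least $\frac1{2\sigma}\|S^\top(p^i-p^\circ)\|^2$. Hence $O(\log(dN\gamma))$ steps make $\|S^\top(p^{i+1}-p^i)\|$ smaller than any prescribed inverse polynomial.

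Take $p=p^{i+1}$ and $u=a-S^\top p/\sigma$, up to rounding. By the optimality condition of (15), $p$ exactly maximizes $\langle\cdot,\tilde c\rangle-h$ for a vector $\tilde c$ satisfying

$$\|\tilde c-S(u-a)\|_\infty\le\sigma^{-1}\max_n\|S_n\|\cdot\|S^\top(p^{i+1}-p^i)\|+\text{rounding error}.$$

The step is therefore $\zeta$-accurate, and Appendix C.1 applies. All message lengths can be fixed in advance. The total cost is $\tilde O(d\sqrt\kappa+N_0N)$.

**The bound $\tilde O(d^2)$.** This bound holds for all parameters and covers the remaining case $N_0>d$. As in [8], use the center-of-gravity method on the ball of radius $R$, where $\Phi$ is $2G$-Lipschitz.

At each centroid $w_i$, every edge reports the loss and gradient of its worst client, using $\tilde O(d)$ bits. The cloud learns $\Phi(w_i)$ within $\epsilon/8$, and a vector $g_i$ such that

$$\Phi(w)\ge\Phi(w_i)+\langle g_i,w-w_i\rangle-\epsilon/4$$

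on the ball. It discards the points with $\langle g_i,w-w_i\rangle\ge0$. By Grünbaum's theorem, this removes at least a $1/e$ fraction of the remaining volume.

The $\epsilon/2$-solutions fill at least a fraction $(8\gamma)^{-d}$ of the ball. One of them is therefore discarded within $O(d\log\gamma)$ steps, and at that step $\Phi(w_i)\le\Phi^*+3\epsilon/4$. The centroid with the best reported value is an $\epsilon$-solution. □

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Lemma 5

Let $F(Z)=\sum_{I,I'}c_{II'}\det Z_{II'}$ be a combination of $j\times j$ minors with $\sum|c_{II'}|^2=1$. By duality and Hölder's inequality, it suffices to prove $\|F(U)\|_{L^{2s}}\le1.07^{-j}$.

**Step 1: An auxiliary ensemble.** A uniformly random $m$-dimensional subspace of $\mathbb C^{2m}$ is the row space of $[I\ \ Z]$, where $Z$ has density proportional to $\det(I+ZZ^*)^{-2m}$. Let $\omega\in\Lambda^m\mathbb C^{2m}$ be its unit Plücker vector. Up to signs, the coordinates of $\omega$ are all the square minors of $Z$, including the empty one, divided by $\det(I+ZZ^*)^{1/2}$.

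Up to phases, the vectors $\omega^{\otimes s}$ form the orbit of a highest weight vector. They therefore span an irreducible representation of $U(2m)$. By Schur's lemma, $\mathbb E[\omega^{\otimes s}(\omega^{\otimes s})^*]$ is a multiple of the projection onto that span. Thus, among unit vectors $\xi$, the moment $\mathbb E|\langle\xi,\omega\rangle|^{2s}$ is largest when $\xi$ is itself a Plücker vector.

Comparing $F$ with the empty minor gives

$$\mathbb E\big[|F(Z)|^{2s}\det(I+ZZ^*)^{-s}\big]\le\mathbb E\big[\det(I+ZZ^*)^{-s}\big].$$

From now on, let $Z$ have density proportional to $\det(I+ZZ^*)^{-2m-s}$. We have shown that $\mathbb E|F(Z)|^{2s}\le1$.

**Step 2: Transfer to unitary matrices.** This law is invariant under unitary multiplication on both sides. In the polar decomposition $Z=UP$, the factor $U$ is therefore Haar and independent of $P$, and the law of $P$ is invariant under conjugation. Schur's lemma gives

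$$\mathbb E\Lambda^jP=\mu I,\qquad \mu=\mathbb E\,e_j(\sigma)\Big/\binom mj,$$

where $\sigma$ lists the singular values of $Z$ and $e_j$ is the elementary symmetric polynomial. The expectation is finite by Step 1.

Hence $\mathbb E[F(Z)\mid U]=\mu F(U)$. Jensen's inequality gives $\|F(U)\|_{L^{2s}}\le1/\mu$.

**Step 3: A lower bound on $\mu$.** Let $X$ and $Y$ be independent standard complex Gaussian matrices of sizes $m\times m$ and $m\times(m+s)$. Then $Z$ has the law of $(YY^*)^{-1/2}X$. Indeed, integrating over $\Theta=YY^*$ gives the density

$$\int\det(\Theta)^{m+s}e^{-\operatorname{tr}\Theta(I+ZZ^*)}\,d\Theta\ \propto\ \det(I+ZZ^*)^{-2m-s}.$$

It follows that $\tau_i=\sigma_i^2/(1+\sigma_i^2)$ are the squared singular values of $(XX^*+YY^*)^{-1/2}X$. This matrix is distributed as an $m\times m$ corner of a Haar unitary of size $\nu=2m+s$.

The second-order Weingarten coefficients are $1/(\nu^2-1)$ and $-1/(\nu(\nu^2-1))$ [28]. They give

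$$\mathbb E\,\frac1m\sum_i\tau_i^2=\frac{2m^2\nu-m^3-m}{\nu(\nu^2-1)}\ge0.368,$$

where we used $0.495\le m/\nu\le0.5$ and $\nu\ge200$.

Put $a_i=3\tau_i^2\in[0,3]$, and let $\bar a$ be their mean. Since $9\tau^3(1-\tau)\le243/256$ on $[0,1]$, we have $a_i\le\sigma_i$.

The ratio $e_j(a)/\binom mj$ is the expected product of $j$ entries of $a$ drawn without replacement. Each draw has conditional mean at least $(\bar a-3j/m)_+$. By Jensen's inequality,

$$\mu\ge\mathbb E(\bar a-0.03)_+^j\ge(1.104-0.03)^j\ge1.07^j.\qquad\square$$

### D.2 Proof of Lemma 4

Let $l=\lceil\log_2k\rceil$ and $j=kl\le m/100$. Draw $U_1$ and $U_2$ independently from Haar measure, so that $W=U_1U_2$ is Haar. Take $b=(a,0)$ for a fixed unit vector $a$. The first block of $M^{-1}b$ is

$$x=\sum_{i\ge0}z^{2i}W^ia,\qquad\|x\|\le k.$$

**Step 1: Refinement.** Start with $w=0$ and $\theta=1$, and repeat the following $16l$ times. Run the protocol on $(b-Mw)/\theta$ to obtain $w'$. Each party announces whether its block of $b-M(w+\theta w')$ has norm at most $\theta/2$. If both do, replace $w$ by $w+\theta w'$ and halve $\theta$.

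We always have $|b-Mw|\le\theta$. Each repetition multiplies $\mathbb E\theta^2$ by at most $\frac23\cdot\frac14+\frac13=\frac12$. Thus $B'=16l(B+2)$ bits, together with the shared randomness, determine a vector $\hat x$ with

$$\|\hat x\|\le2k,\qquad\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le k2^{-8l}. \tag{16}$$

**Step 2: A polynomial correlated with $x$.** Write $e_i(W)=\operatorname{tr}\Lambda^iW$, and let

$$C(W)=\sum_{i=0}^j(-1)^ie_i(W)W^{j-i}.$$

Each $e_i$ is an irreducible character, so $\mathbb E|e_i(W)|^2=1$. Hence $(\mathbb E\|C(W)a\|^2)^{1/2}\le j+1$.

Invariance under $W\mapsto e^{\mathrm i\phi}W$ shows that only the term $i=j$ of $x$ correlates with $C(W)a$. In the expansion of $\operatorname{tr}W^i$ into hook characters, $e_i$ has coefficient $(-1)^{i-1}$. Conjugation invariance therefore gives

$$\mathbb E\langle x,C(W)a\rangle=\frac{z^{2j}}m\,\mathbb E\operatorname{tr}\big(W^{-j}C(W)\big)=z^{2j}\Big(1-\frac jm\Big)\ge0.99\cdot16^{-l}.$$

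We have $k(j+1)\le8^l$ and $l\ge7$. By (16) and the Cauchy–Schwarz inequality,

$$|\mathbb E\langle\hat x,C(W)a\rangle|\ge0.99\cdot16^{-l}-32^{-l}\ge\tfrac12\,16^{-l}. \tag{17}$$

**Step 3: Short transcripts have small correlation.** Let $T_a:\Lambda^j\mathbb C^m\to\Lambda^{j+1}\mathbb C^m$ be wedge multiplication by $a$. Its operator norm is $\|a\|$. For every vector $\xi$,

$$\langle\xi,C(W)a\rangle=(-1)^j\operatorname{tr}\big(\Lambda^jU_1\,\Lambda^jU_2\,T_\xi^*T_a\big). \tag{18}$$

To check this, use an orthonormal eigenbasis of $W$. Both sides equal $(-1)^j\sum_i\bar\xi_ia_i\,e_j^{(i)}$, where $e_j^{(i)}$ is the elementary symmetric polynomial in all eigenvalues except the $i$th.

Fix the shared randomness. The transcripts partition the inputs into at most $2^{B'}$ rectangles $\mathcal R=\mathcal A_1\times\mathcal A_2$, and $\hat x$ is constant on each. By (18), independence and Lemma 5,

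$$\begin{aligned}\big|\mathbb E[\mathbf 1_{\mathcal R}\langle\hat x,C(W)a\rangle]\big|&\le2k\prod_{i=1}^2\big\|\mathbb E[\mathbf 1_{\mathcal A_i}\Lambda^jU_i]\big\|_F\\&\le2k\,1.07^{-2j}\Pr(\mathcal R)^{1-1/(2s)}.\end{aligned}$$

Hölder's inequality gives $\sum_{\mathcal R}\Pr(\mathcal R)^{1-1/(2s)}\le2^{B'/(2s)}$. Averaging over the randomness and comparing with (17), we obtain

$$\frac{B'}{2s}\ge0.195\,kl-5l-2\ge0.135\,kl.$$

Since $2s\ge m/50$, this gives $B+2\ge mk/6000$. Hence $B\ge mk/10^4$. □

### D.3 Lower Bound in Theorem 2

Take a protocol of cost $C$. In each instance below, all unspecified clients have zero loss.

**A baseline.** Give one client the loss $\frac L2\|w-a\|^2$, where $a$ is uniform over an $R/2$-separated set of $2^d$ points in the ball of radius $R$. Since $\kappa\ge64$, an $\epsilon$-solution identifies $a$. Thus $2^C\ge\frac23\,2^d$, and $C\ge d$.

**Reduction from Lemma 4.** Identify $\mathbb C^{2m}$ with $4m\le d$ real coordinates, and put $b'=Rb/(2k)$. Then $\|M^{-1}b'\|\le R$. After rescaling, any $w$ with $|Mw-b'|\le R/(4k)$ solves the problem of Lemma 4.

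Each party simulates its own edge areas and announces their uplink bits. Both parties simulate the cloud and the remaining areas, so the transcript determines the output. The two constructions below satisfy Assumptions 1–3 and have $\Phi^*=0$.

**The smoothness term.** Take

$$m=\lfloor d/4\rfloor,\qquad k=\big\lfloor\min\{\sqrt\kappa/8,\ m/(200\log_2m)\}\big\rfloor.$$

Party $i$ controls one area and gives one of its clients the loss $\frac L4\|(Mw-b')_i\|^2$. This loss is $L$-smooth, because each block row of $M$ has operator norm at most $\sqrt2$.

Here $\Phi=\frac L4|Mw-b'|^2$, so an $\epsilon$-solution has residual at most $2R/\sqrt\kappa\le R/(4k)$. Lemma 4 gives $2C\ge mk/10^4$. Therefore

$$C=\Omega\big(d\min\{d,\sqrt\kappa\}/\log(2d)\big). \tag{19}$$

**The heterogeneity term.** Take

$$m=\big\lfloor\tfrac14\min\{d,\ N_0\lfloor N_{\mathcal E}/2\rfloor\}\big\rfloor,\qquad k=\lfloor m/(200\log_2m)\rfloor.$$

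Then $\lfloor\bar d/12\rfloor\le m\le\bar d/4$. Each party owns $2m$ real coordinates $r_i(w)$ of $Mw-b'$. It assigns the $4m$ affine losses $\pm\frac G2r_i(w)$ to clients in $\lceil4m/N_0\rceil$ areas.

Here $\Phi=\frac G2\|Mw-b'\|_\infty$, with the norm taken over real coordinates. An $\epsilon$-solution therefore satisfies $|Mw-b'|\le2\sqrt{2m}\,R/\gamma$. This is at most $R/(4k)$, because $\gamma\ge\bar d^{\,3/2}\ge8k\sqrt{2m}$. Lemma 4 gives $2\lceil4m/N_0\rceil C\ge mk/10^4$. Therefore

$$C=\Omega\big(\bar d\min\{d,N_0\}/\log(2d)\big). \tag{20}$$

If $m<2$ or $k<100$ in either construction, the corresponding bound is $O(d)$ and follows from the baseline. Finally,

$$d\min\{d,\sqrt\kappa\}+\bar d\min\{d,N_0\}\ \ge\ \min\{d^2,\ d\sqrt\kappa+N_0\bar d\,\},$$

so (19) and (20) prove the theorem. □
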